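\documentclass[a4paper, conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newcommand{\mbf}{\mathbf}

\title{A minimum cut determines the resilience of orthogonal frequency hopping networks against strictly causal jammers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how much jamming power a network of frequency hopping links can withstand without common randomness. The network is any finite directed graph in which every node has a path to the receiver. Its links occupy disjoint sets of subbands, with average power constraints and independent additive noise of finite variance. The nodes are honest and synchronized, and they may interact and randomize privately. In each time slot the jammer transmits on at most $J$ subbands and listens to at most $L$. It can use what it hears from the next slot on.

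We show that capacity is positive if and only if the jammer power is smaller than the forward power of every cut with at most $J$ forward links and at most $L$ backward subbands. Hopping therefore affects resilience only through links which cross a cut backwards. If the network is strongly connected and every link has more than $L$ subbands, no finite jammer power prevents communication. For Gaussian noise of equal variance we also find the exact wideband capacity of such networks, and that of every network whose jammer can attack and hear all links at once.
\end{abstract}

\section{Introduction}

Frequency hopping (FH) is usually driven by a secret key. Two parties who do not yet have a key must agree on one over the very channel that the key is meant to protect. Strasser et al.\ \cite{SPCC} identified this circular dependency and proposed uncoordinated FH as a way out, with public-key signatures to tell genuine messages from forged ones.

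Wiese and Papadimitratos \cite{WP} asked what FH can achieve with neither keys nor computational assumptions. They modeled a hopping link as an Arbitrarily Varying Channel (AVC) with sender power $\Gamma$ and jammer power $\Lambda$, and proved that its capacity is positive exactly when $\Lambda<\Gamma$. A single Gaussian subband has the same threshold \cite{CN}, so hopping adds no resilience. The obstacle is that a jammer as strong as the sender can imitate it.

That result concerns one link, used in one direction, and a jammer which does not listen. But key establishment is interactive, radios form networks, and hopping is meant to evade a jammer which does listen. Listening jammers were left open in \cite{WP}. We therefore ask for the largest jammer power that any interactive protocol can withstand in a given network, and for the part that hopping plays in it.

We answer this for all networks of honest nodes whose links are FH channels as in \cite{WP} on disjoint bands. The jammer transmits on $J$ subbands and listens to $L$ subbands at a time. It is strictly causal, which means that it reacts to a slot only after the slot has ended. Call a cut between sender and receiver \textit{exposed} if at most $J$ links cross it forwards and the links crossing it backwards have at most $L$ subbands in total. Theorem 1 says that capacity is positive if and only if $\Lambda$ is smaller than the forward power of every exposed cut. In other words, the jammer can force capacity to zero only if it can imitate the entire sender side of some cut.

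Against a jammer which does not listen, it follows that hopping adds no resilience in any such network. Against a listening jammer the gain can be infinite. On a two-way link with $L=1$, the threshold is $\Gamma$ if the frequencies are fixed. If the return link hops over two subbands, then no jammer power suffices, however weak that link is. Yet for large $\Lambda$ each of the two links has zero capacity on its own.

We also obtain results on rates when the noise is Gaussian. In a strongly connected network with $L=0$, common randomness does not increase capacity, except possibly at countably many values of $\Lambda$ (Theorem 2). Now let all subbands have noise variance $\sigma^2$, let their number grow, and let $\Gamma^*$ be the least forward power of a cut. Against a jammer which can attack and hear all links at once, capacity tends to $(\Gamma^*-\Lambda)^+/(2\sigma^2)$. If the network is strongly connected and the jammer cannot hear a whole link, it tends to $\Gamma^*/(2\sigma^2)$, as if there were no jammer (Theorem 3).

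The closest earlier work on networks is by Kosut and Kliewer \cite{KK}. For finite alphabets and a jammer which does not listen, they show that a symmetrizable link regains its common randomness assisted capacity if the network can deliver common randomness to its two ends. Our question is when a network can deliver anything at all, given that every link may be useless by itself. Dolev et al.\ \cite{DGGN} achieve keyless authenticated communication in a collision model, where the adversary cannot disrupt all channels at once. Backward links are known to matter when an adversary controls part of a noiseless network \cite{DW,SR,KHEA}, and rates of the form ``minimum cut minus jamming rate'' appear in \cite{Jaggi}. Listening jammers on a single link are treated in \cite{DJLS,Li,ZJLS}. To our knowledge, the power threshold of a general network was not known even for $L=0$.

Our protocol combines several known ideas. Codes for adversaries who can add pulses but not remove them appear in \cite{Icodes,BBC}. We prune lists by hashing as in \cite{Langberg}, use one-time authentication tags \cite{WC} with keys sent over backward links \cite{DW,SR}, disclose keys after their use \cite{TESLA}, and detect additive manipulation as in \cite{AMD}. The main new step is a consistency test on the history of the whole network. It forces a successful jammer to match the power, the number of links and the backward bandwidth of one and the same cut in almost every round.

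\textit{Notation:} Logarithms are natural, and $x^+=\max\{x,0\}$ for real $x$. An event holds with high probability (w.h.p.) if its probability tends to 1 with the blocklength, uniformly in the message and the jammer strategy.

\textit{Organization of the paper:} The model and the results are stated in Section II. Theorem 1 and its corollary are proved in Sections III--V, and Theorems 2 and 3 in Sections VI and VII. Section VIII discusses the assumptions.

\section{System model and main results}

A network is a finite directed graph $(\mc V,\mc E)$ with a sender $a$ and a receiver $b\neq a$. Cycles and parallel links are allowed. We write $e=(v,w)$ if link $e$ has tail $v$ and head $w\neq v$. A node without a directed path to $b$ cannot help, so we assume that every node has such a path.

Link $e$ has $K_e\geq1$ subbands of its own and power $\Gamma_e>0$. For $\mc H\subset\mc E$ we put $K(\mc H)=\sum_{e\in\mc H}K_e$ and $\Gamma(\mc H)=\sum_{e\in\mc H}\Gamma_e$. In time slot $i$, the tail of $e$ inputs a vector $\mbf X_{e,i}\in\mbb R^{K_e}$ with at most one nonzero entry. The head receives
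\[
	\mbf Y_{e,i}=\mbf X_{e,i}+\mbf S_{e,i}+\mbf N_{e,i},
\]
where $\mbf S_{e,i}$ is the jammer's input. The noise variables are independent across subbands and slots. Their distribution depends only on the subband and has mean zero and finite variance.

A \textit{protocol} has a blocklength $n$ and a message set $\mc M_n$. Every node computes its inputs from its private randomness and from what it received in earlier slots. The sender also uses the message. We require
\[
	\sum_{i=1}^n\lVert\mbf X_{e,i}\rVert^2\leq n\Gamma_e\qquad(e\in\mc E),
\]
whatever the nodes receive. After slot $n$, the receiver outputs an estimate $\hat M$. The private random variables of different nodes are independent.

The jammer knows the protocol and may randomize. Before slot $i$ it chooses inputs $\mbf S_{e,i}$ with at most $J\geq1$ nonzero entries in the whole network, and a set of at most $L\geq0$ subbands. After the slot it learns the exact inputs and outputs on these subbands. Its choices may depend on all it has learned so far. For some $\Lambda>0$, it must always satisfy
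\[
	\sum_{e\in\mc E}\sum_{i=1}^n\lVert\mbf S_{e,i}\rVert^2\leq n\Lambda.
\]

The \textit{error} of a protocol is the supremum, over messages and jammer strategies, of the probability that $\hat M$ is wrong. A rate $R$ is achievable if there are protocols with $\liminf_n\frac1n\log\lvert\mc M_n\rvert\geq R$ and error tending to 0. The capacity $C(\Lambda)$ is the supremum of the achievable rates. We define $C_r(\Lambda)$ in the same way for protocols selected by a random variable which all nodes know and the jammer does not.

This error criterion lets the jammer know the message. Our converses use only a uniformly distributed message which is not given to the jammer. So Theorems 1 and 3 also hold for the average error used in \cite{WP}.

A \textit{cut} is a set $\mc A\subset\mc V$ with $a\in\mc A$ and $b\notin\mc A$. Let $\mc A^+$ be the set of links leaving $\mc A$ and $\mc A^-$ the set of links entering it. The cut is \textit{exposed} if
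\begin{equation}\label{eq:exposed}
	\lvert\mc A^+\rvert\leq J\quad\text{and}\quad K(\mc A^-)\leq L.
\end{equation}
The \textit{resilience} of the network is
\begin{equation}\label{eq:resilience}
	\Lambda^*=\min\{\Gamma(\mc A^+):\mc A\text{ is an exposed cut}\},
\end{equation}
with $\Lambda^*=\infty$ if no cut is exposed.

\begin{theorem}
	$C(\Lambda)>0$ if and only if $\Lambda<\Lambda^*$. If $\Lambda\geq\Lambda^*$, every protocol with at least two messages has error at least $1/4$.
\end{theorem}

\begin{cor}
\begin{enumerate}
	\item A single link of power $\Gamma$ has resilience $\Gamma$ for all $J$ and $L$.
	\item Add a link from $b$ to $a$ with $K'$ subbands and any positive power. Then the resilience is $\Gamma$ if $K'\leq L$, and infinite if $K'>L$.
	\item If the network is strongly connected and $K_e>L$ for all $e$, the resilience is infinite for every choice of sender and receiver.
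	\item Let $\Lambda_1^*$ be the resilience when each link is confined to one fixed subband. Then $\Lambda^*>\Lambda_1^*$ if and only if $\Lambda_1^*$ is finite and every cut attaining the minimum which defines $\Lambda_1^*$ has $K(\mc A^-)>L$ in the hopping network. This never happens for $L=0$.
\end{enumerate}
\end{cor}

The protocol behind Theorem 1 has a small rate. It can, however, carry the control information for protocols of high rate.

\begin{theorem}
	Let the network be strongly connected, let the noise be Gaussian with positive variances, and let $L=0$. Then $C_r(\Lambda')\leq C(\Lambda)\leq C_r(\Lambda)$ whenever $\Lambda'>\Lambda$. In particular, $C(\Lambda)=C_r(\Lambda)$ for all but countably many $\Lambda$.
\end{theorem}

In the next theorem the graph, the link powers and $\Lambda$ are fixed, while $J$ and $L$ may depend on $K$. Let $\Gamma^*$ be the minimum of $\Gamma(\mc A^+)$ over all cuts.

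\begin{theorem}
	Let every link have $K$ subbands, each with Gaussian noise of variance $\sigma^2>0$.
\begin{enumerate}
	\item If $J\geq\lvert\mc E\rvert$ and $L\geq K\lvert\mc E\rvert$, then
	\begin{equation}\label{eq:wide1}
		C(\Lambda)\leq\frac{(\Gamma^*-\Lambda)^+}{2\sigma^2}.
	\end{equation}
	\item If the network is strongly connected and $L<K$, then
	\begin{equation}\label{eq:wide2}
		C(\Lambda)\leq\frac{\Gamma^*}{2\sigma^2}.
	\end{equation}
\end{enumerate}
	In both cases $C(\Lambda)$ converges to the bound as $K\rightarrow\infty$.
\end{theorem}

\begin{rem}
\begin{enumerate}
	\item Hopping can help in acyclic networks too. Let $J\geq2$, let $(a,v)$ and $(w,b)$ have power 1, and let $(a,w)$ and $(v,b)$ have power 100. The cut $\{a,w\}$ gives $\Lambda^*=2$. Now add a link $(v,w)$ of arbitrarily small power. If it has at most $L$ subbands, nothing changes. If it has more, then $\Lambda^*=101$.
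	\item A Gaussian link as in \cite{WP} has zero capacity for $\Lambda\geq\Gamma$. By Theorem 2, a return link restores its common randomness assisted rates for all but countably many $\Lambda$, although the return link is jammed as well.
	\item The bound \eqref{eq:wide2} is proved for a silent jammer. So in case 2 of Theorem 3, jamming of any fixed power costs nothing in the wideband limit.
\end{enumerate}
\end{rem}

\section{Proof of direct part of Theorem 1}

A jammer can add pulses to a signal, but it can rarely remove a pulse whose position it does not know. Every transmission will therefore deliver a short list which contains what was sent. We first construct such transmissions and then show how the receiver finds the true entry.

Each transmission uses fresh private randomness. Lemmas 1--3 hold conditionally on everything that happened before the transmission, even if the jammer hears all subbands and spends its entire energy $n\Lambda$ on it.

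\begin{lem}\label{lem:hide}
	In each of $\ell$ given disjoint windows of $F$ consecutive slots, a node sends one pulse in an independent, uniformly chosen slot. Suppose that at most $k$ slots are marked, and that the jammer's input in a slot determines whether it is marked. Then the number of pulses in marked slots has mean at most $(k+\ell)/\sqrt F$. For fixed $F$ and $\ell\rightarrow\infty$, it is at most $(k+\ell)/\sqrt F+o(\ell)$ w.h.p.
\end{lem}

\begin{proof}
	Call a pulse late if it lies in the last $\lfloor\sqrt F\rfloor$ slots of its window. The number of late pulses is binomial with mean at most $\ell/\sqrt F$. Let $I_i$ indicate that slot $i$ holds a pulse which is not late. Let $\pi_i$ be its conditional mean given all earlier signals and the jammer's randomness. Then $\pi_i\leq1/\sqrt F$, so the sum of $\pi_i$ over the marked slots is at most $k/\sqrt F$.

	The mark of a slot is determined before the slot begins. Hence the sum of $I_i-\pi_i$ over the marked slots is a sum of martingale differences, with mean zero and variance at most $\ell F$. The claims follow with Chebyshev's inequality.
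\end{proof}

\begin{lem}\label{lem:packet}
	Fix a link $e$, numbers $\mu,\gamma>0$ and $0<\eta<1$. There are $\rho>0$ and an integer $h$ such that for large $n$, the tail can send any packet from a set of size at most $\exp(\rho n)$, using at most $\mu n$ slots and energy $\gamma n$. The head forms a list of at most $h$ packets, and w.h.p.\ the following hold.
	\begin{enumerate}
		\item The list contains the packet sent.
		\item If it contains another packet, the jammer has spent energy at least $(1-\eta)\gamma n$ on $e$ in these slots.
	\end{enumerate}
	The numbers $\rho,h$ depend only on $\mu,\gamma,\eta,\Lambda$ and the noise distribution of the first subband of $e$.
\end{lem}

\begin{proof}
	We use only the first subband, whose noise we call $N$. Choose $0<\alpha\leq1/8$ with $(1-3\alpha)^3\geq1-\eta$, and set
	\[
		c=\frac{\Lambda}{\alpha^2\gamma},\quad h=\lceil2c\rceil+2,\quad\beta=\min\{\alpha,h^{-2}\}.
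	\]
	As $N$ has finite variance, $\varepsilon_Q=Q^2\,\mbb P[N^2>\alpha^2\gamma Q^2/\mu]$ tends to 0 as $Q\rightarrow\infty$. Fix an integer $Q>1/\beta$ with
	\begin{equation}\label{eq:Q}
		\varepsilon_Q+(c+1)/\sqrt Q<\alpha.
	\end{equation}
	Let $\ell=\lfloor\mu n/Q^2\rfloor$ and $B=\sqrt{\gamma n/\ell}$, so that $B^2\geq\gamma Q^2/\mu$. By the Gilbert--Varshamov bound, for some $\rho>0$ there are at least $\exp(\rho n)$ words in $\{1,\ldots,Q\}^\ell$ any two of which agree in at most $\beta\ell$ places. Assign distinct words to the packets.

	Take $\ell$ frames, each made of $Q$ windows of $Q$ slots. The $j$-th letter of the word selects a window in frame $j$. The tail sends amplitude $B$ in a uniformly chosen slot of that window and is silent in the rest of the frame. A window is \textit{lit} if one of its outputs is at least $(1-2\alpha)B$. A word \textit{passes} if at least $(1-\alpha)\ell$ of its windows are lit. The head lists the packets whose words pass, keeping only the first $h$ if there are more.

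	Mark a slot if the jammer's input exceeds $\alpha B$ in absolute value. At most $n\Lambda/(\alpha B)^2=c\ell$ slots are marked. Call a frame bad if its pulse lies in a marked slot or if one of its noise values exceeds $\alpha B$ in absolute value. By Lemma \ref{lem:hide}, the law of large numbers and \eqref{eq:Q}, w.h.p.\ at most $\alpha\ell$ frames are bad. Assume this. In every other frame the selected window is lit, so the word sent passes.

	Suppose another word passes. At least $(1-3\alpha)\ell$ of its windows are lit, contain no pulse of the tail, and lie in frames which are not bad. Each of them contains a jammer input of at least $(1-3\alpha)B$. This costs energy at least $(1-3\alpha)^3\ell B^2\geq(1-\eta)\gamma n$.

	Each of these windows also contains a marked slot. If $h$ wrong words passed, inclusion-exclusion would give at least
	\[
		\frac{h\ell}{2}-\binom h2\beta\ell\geq\frac{(h-1)\ell}{2}>c\ell
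	\]
	marked slots, which is impossible. So at most $h$ words pass, and none is discarded.
\end{proof}

We identify a string $\omega$ of $d$ bits with the polynomial of degree less than $d$ that has these coefficients. A \textit{fingerprint} of $\omega$ over a prime field $\mbb F$ is a pair $(z,\omega(z))$ with $z$ uniform on $\mbb F$. A different string of $d$ bits, chosen before $z$, matches the fingerprint with probability at most $d/\lvert\mbb F\rvert$. For the rest of this section, $p$ is a prime between $\log^2n$ and $2\log^2n$.

The next lemma forces the jammer to be present on a link in a prescribed slot.

\begin{lem}\label{lem:check}
	Suppose the tail of $e$ holds a string $\omega$ of $d=O(\log n)$ bits, and the head holds a list of boundedly many such strings which contains $\omega$. Using one slot and energy $o(n)$, the list can be pruned so that w.h.p.\ $\omega$ remains, and no other entry remains unless the jammer's input on $e$ in this slot is nonzero.
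\end{lem}

\begin{proof}
	Take an injection $\phi:\mbb F_p^2\rightarrow\{1,\ldots,2p^6\}$ such that every nonzero integer is the difference of at most one ordered pair of values of $\phi$. The values can be chosen greedily, since $k$ chosen values exclude at most $k^3+k^2$ integers.

	The tail draws a fingerprint over $\mbb F_p$ and sends $n^{1/4}\phi(z,\omega(z))$ on the first subband. This needs energy at most $4p^{12}\sqrt n=o(n)$. From its output $Y$ the head computes $\lfloor n^{-1/4}Y+1/2\rfloor$. If this equals some $\phi(z',y')$, it deletes all entries $\omega'$ with $\omega'(z')\neq y'$. Otherwise it deletes nothing.

	With jammer input $S$ and noise $N$, the computed number is $\phi(z,\omega(z))+\Delta$, where $\Delta=\lfloor n^{-1/4}(S+N)+1/2\rfloor$ is independent of $z$. If $\Delta\neq0$, the number is a value of $\phi$ for at most one $z$, so with probability at least $1-1/p$ nothing is deleted. If $\Delta=0$, then $\omega$ remains, and each other entry remains with probability at most $d/p=o(1)$. Finally, w.h.p.\ $\lvert N\rvert<n^{1/4}/2$, and then $S=0$ implies $\Delta=0$.
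\end{proof}

\textit{Forwarding:} A node can forward a set of at most $k$ items to $b$ along a fixed simple path. It sends the set as one packet using Lemma \ref{lem:packet}. The next node sends the union of the sets on its list, and so on. If lists have size at most $h$, then $b$ always obtains at most $h^{\lvert\mc V\rvert}k$ items, and w.h.p.\ the original items are among them.

\textit{Parameters:} Let $\Lambda<\Lambda^*$. Choose $0<\eta<1$ and a number of rounds $r>\lvert\mc V\rvert$ with
\begin{equation}\label{eq:slack}
	(1-\eta)^2\bigl(1-\lvert\mc V\rvert/r\bigr)\Lambda^*>\Lambda.
\end{equation}
Let $\Gamma_0=\min_e\Gamma_e$ and $\kappa=(r+1)\lvert\mc V\rvert^2$. We apply Lemma \ref{lem:packet} in two ways. \textit{Strong} packets on link $e$ have $\mu=1/(2r)$ and $\gamma=(1-\eta)\Gamma_e/r$. \textit{Weak} packets have $\mu=1/(4\kappa)$ and $\gamma=\eta\Gamma_0/(3\kappa)$, and all forwarding uses weak packets. Let $h$ be the largest list size and $\rho$ the smallest exponent that occur. Put
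\begin{equation}\label{eq:rate}
	R=\frac{\rho}{2h^{\lvert\mc V\rvert}},\qquad\lvert\mc M_n\rvert=\lceil\exp(nR)\rceil.
\end{equation}
Finally fix a positive integer $q$, and let $\theta=\eta\Gamma_0/(3rq)$ and $g=1+\lfloor16\Lambda/\theta\rfloor$.

\textit{The protocol:} First $a$ forwards the message to $b$. By \eqref{eq:rate}, the sets of messages which arise fit into packets. Then $a$ draws a fingerprint of the message over a prime field of size between $n^2$ and $2n^2$. W.h.p.\ the message is among the boundedly many candidates held by $b$ and is the only one matching this fingerprint. It remains to convey the fingerprint, which has $O(\log n)$ bits.

Every node $v$ keeps a \textit{state} $\omega_v^t$ for $0\leq t\leq r$. The state $\omega_a^0$ is the fingerprint, and the other initial states are empty. For a key $\xi=(y,z)\in\mbb F_p^2$, the \textit{tag} of a string $\omega$ is
\[
	T_\xi(\omega)=y+z\,\omega(z).
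\]
Round $t=1,\ldots,r$ consists of four consecutive steps.
\begin{enumerate}
	\item There are $q$ key frames, common to all links. Each has $p^2$ slots, labeled by $\mbb F_p^2$. In frame $j$, the tail of $e$ sends one pulse of amplitude $\sqrt{\theta n}$, in a uniformly chosen slot $\xi_{e,j}^t$ and on an independent, uniformly chosen subband of $e$. The head \textit{notes} the slots in which some output of $e$ is at least $\sqrt{\theta n}/2$, up to a maximum of $g$ per frame.
	\item Each node $w$ in turn forwards to $b$ the set of pairs $(\omega_w^{t-1},T_\xi(\omega_w^{t-1}))$, where $\xi$ runs through the labels of the slots it noted in step 1. These are at most $qg\lvert\mc E\rvert$ pairs. Let $\mc R^t$ be the set of all pairs $b$ obtains, including its own.
	\item Simultaneously on all links $e=(v,w)$, the state $\omega_v^{t-1}$ is sent as a strong packet. The lists are then pruned by Lemma \ref{lem:check}, in one \textit{check slot} common to all links. Let $\mc P_e^t$ be the pruned list of link $e$.
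	\item Every node $v$ sets
	\begin{equation}\label{eq:state}
		\omega_v^t=\bigl(\omega_v^{t-1},(\xi_{e,j}^t)_{e\text{ leaves }v,\,j\leq q},(\mc P_e^t)_{e\text{ enters }v}\bigr).
	\end{equation}
\end{enumerate}
Note that the keys of round $t$ enter a state only after $\mc R^t$ is fixed.

In step 3, the packet set consists of all tuples with the format of $\omega_v^{t-1}$. By induction on $t$, there are $n^{O(1)}$ tuples of each format. So all of them can be encoded injectively by strings of a common length $d=O(\log n)$. Thus all packets fit, and Lemma \ref{lem:check} applies.

Strong packets take at most $n/2$ slots, and energy $(1-\eta)n\Gamma_e$ on link $e$. There are at most $\kappa$ weak packets, which take at most $n/4$ slots and energy $\eta n\Gamma_0/3$. Key frames and check slots take $o(n)$ slots and energy $\eta n\Gamma_0/3+o(n)$ per link. Hence the protocol is admissible for large $n$.

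\textit{Decoding:} A \textit{history} is any family of states $\tilde\omega_v^t$ $(v\in\mc V,\ 0\leq t\leq r)$ nested as in \eqref{eq:state}. Denote its keys by $\tilde\xi_{e,j}^t$ and its lists by $\tilde{\mc P}_e^t$. It is \textit{consistent} if $\tilde\omega_b^r=\omega_b^r$ and if, for all links $e=(v,w)$, all rounds $t$ and all $j\leq q$,
\begin{align}
	\tilde\omega_v^{t-1}&\in\tilde{\mc P}_e^t,\label{eq:fwd}\\
	\bigl(\tilde\omega_w^{t-1},T_{\tilde\xi_{e,j}^t}(\tilde\omega_w^{t-1})\bigr)&\in\mc R^t.\label{eq:bwd}
\end{align}
The receiver can check these conditions. It picks any consistent history and outputs a candidate message which matches the fingerprint $\tilde\omega_a^0$. If this is impossible, its output is arbitrary.

Call a key pulse \textit{heard} if the jammer listens to its subband in its slot. Put $c_0=2^{-\lvert\mc E\rvert-1}/\max_eK_e$.

\begin{lem}\label{lem:keys}
\begin{enumerate}
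	\item W.h.p.\ the slot of every key pulse is noted.
	\item W.h.p.\ the following holds for all $e=(v,w)$, $j$ and $t$. If $\mc R^t$ contains a pair $(\omega',T_{\xi_{e,j}^t}(\omega'))$ with $\omega'\neq\omega_w^{t-1}$, then the pulse of $e$ in frame $j$ of round $t$ was heard.
	\item With probability at least $1-r2^{\lvert\mc E\rvert}(1-c_0)^q$, every $\mc H\subset\mc E$ with $K(\mc H)>L$ carries an unheard key pulse in every round.
\end{enumerate}
\end{lem}

\begin{proof}
	1) The key frames contain $O(\log^4n)$ noise values. By Chebyshev's inequality, w.h.p.\ all of them are at most $\sqrt{\theta n}/4$ in absolute value. We then say that the noise is small. Mark a slot if some jammer input in it has absolute value at least $\sqrt{\theta n}/4$. At most $g-1$ slots are marked. If the noise is small, only marked slots and the slot of the pulse can reach the threshold, so the maximum $g$ discards nothing. Moreover, a pulse in an unmarked slot is noted. By Lemma \ref{lem:hide} with $\ell=1$, a given pulse lies in a marked slot with probability at most $g/p=o(1)$.

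	2) Fix $e=(v,w)$, $j$ and $t$. Write $\xi=(y,z)$ for $\xi_{e,j}^t$, $\omega$ for $\omega_w^{t-1}$, and $u=T_\xi(\omega)$. Consider a modified experiment with the same random variables. In it this one pulse is not sent. Instead, $w$ is handed $u$ and adds $(\omega,u)$ to its set in step 2, provided that the set is not full.

	Suppose that in the real experiment the noise is small and the pulse is noted but not heard. Then the jammer observes the same in step 1 of both experiments, and so it sends the same inputs. The slots noted by $w$ differ at most in that $\xi$ may be missing in the modified experiment, and the added pair makes up for this. All nodes thus forward the same sets in step 2, and $\mc R^t$ is the same in both experiments.

	In the modified experiment, $\mc R^t$ is a function of $u$ and of random variables which are independent of $\xi$ and which determine $\omega$. Since $y$ is uniform, $z$ is still uniform given these variables and $u$. A pair $(\omega',u')\in\mc R^t$ with $\omega'\neq\omega$ satisfies $u'=T_\xi(\omega')$ only if
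	\[
		z\bigl(\omega'(z)-\omega(z)\bigr)=u'-u.
	\]
	The left-hand side is a nonconstant polynomial of degree at most $d$, so this has probability at most $d/p=o(1)$. The size of $\mc R^t$ and the number of triples $(e,j,t)$ are bounded, which proves the claim.

	3) Fix $\mc H$ with $K(\mc H)>L$ and one key frame. Condition on all random variables except the positions of the pulses on $\mc H$ in this frame. Consider the run in which these pulses are omitted. For each slot $i$ of the frame, counted in temporal order, choose a subband $k_i$ of a link $e_i\in\mc H$ to which the jammer does not listen in that run.

	For $i\leq p^2/2$, consider the event that the pulse of $e_i$ lies in slot $i$ on subband $k_i$ and that all other pulses on $\mc H$ come later. On this event the real run agrees with the run just considered before slot $i$, so the pulse is not heard. There are at least $p^2/3$ such events. They are disjoint, and each has probability at least $2^{1-\lvert\mc H\rvert}/(p^2\max_eK_e)$. So given the past, each frame has an unheard pulse on $\mc H$ with probability at least $c_0$. A union bound over $\mc H$ and the rounds finishes the proof.
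\end{proof}

Now assume that the conclusions of Lemmas \ref{lem:packet}--\ref{lem:keys} hold for all transmissions. Then the true history is consistent. Suppose that some consistent history has $\tilde\omega_a^0\neq\omega_a^0$, and define
\[
	\mc A_t=\{v\in\mc V:\tilde\omega_v^t\neq\omega_v^t\}.
\]
Every state contains its predecessor, so
\[
	a\in\mc A_0\subset\mc A_1\subset\cdots\subset\mc A_r\not\ni b.
\]
All these sets are cuts, and $\mc A_{t-1}=\mc A_t$ in at least $r-\lvert\mc V\rvert$ rounds. Fix such a round and call the common cut $\mc A$.

Let $e=(v,w)\in\mc A^+$. Since $w\notin\mc A_t$, we have $\tilde{\mc P}_e^t=\mc P_e^t$. Since $v\in\mc A_{t-1}$, condition \eqref{eq:fwd} shows that $\mc P_e^t$ contains a wrong entry. By Lemma \ref{lem:packet}, the jammer spent energy at least $(1-\eta)^2n\Gamma_e/r$ on $e$ in this round. By Lemma \ref{lem:check}, it transmitted on $e$ in the check slot. As this slot is common to all links, $\lvert\mc A^+\rvert\leq J$.

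Let $e=(v,w)\in\mc A^-$. Since $v\notin\mc A_t$, we have $\tilde\xi_{e,j}^t=\xi_{e,j}^t$ for all $j$. Since $w\in\mc A_{t-1}$, condition \eqref{eq:bwd} and part 2 of Lemma \ref{lem:keys} show that all key pulses of $e$ in this round were heard. Part 3 of that lemma gives $K(\mc A^-)\leq L$.

So $\mc A$ is exposed. If $\Lambda^*=\infty$, this is already a contradiction. Otherwise the jammer spent at least $(1-\eta)^2n\Lambda^*/r$ in each of $r-\lvert\mc V\rvert$ rounds, and by \eqref{eq:slack} it exceeded its budget. Hence every consistent history has the true fingerprint.

The error is therefore at most $r2^{\lvert\mc E\rvert}(1-c_0)^q+o(1)$. The integer $q$ is arbitrary and $R$ does not depend on it, so $C(\Lambda)\geq R>0$. This proves the direct part.

We record one consequence for Section VII. If no cut is exposed, we may take $\eta=1/2$ and $r=\lvert\mc V\rvert+1$. The rate \eqref{eq:rate} then depends only on the graph, the powers, $\Lambda$ and the noise on the first subband of each link. In particular, it does not depend on the $K_e$, $J$ or $L$.

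\section{Proof of converse for Theorem 1}

We apply the symmetrization argument of \cite{CN,WP} to one side of a cut $\mc A$. Let the message $M$ be uniform. Let $U$ consist of $M$, the private randomness of the nodes in $\mc A$, and the noise on links inside $\mc A$. Let $W$ consist of the private randomness of the other nodes and the noise on links with tail outside $\mc A$.

Write $X_i,S_i,N_i,Z_i^+$ for the inputs, jammer inputs, noise and outputs on $\mc A^+$ in slot $i$, and $Z_i^-$ for the outputs on $\mc A^-$. If the jammer transmits only on $\mc A^+$, the protocol determines functions $f_i,\psi_i,\varphi$ with
\begin{equation}\label{eq:split}
\begin{aligned}
	X_i&=f_i(U,Z^-_{<i}), & Z_i^+&=X_i+S_i+N_i,\\
	Z_i^-&=\psi_i(W,Z^+_{<i}), & \hat M&=\varphi(W,Z^+_{\leq n}).
\end{aligned}
\end{equation}
For every $u$ and every sequence $z$, the power constraints give $\sum_i\lVert f_i(u,z_{<i})\rVert^2\leq n\Gamma(\mc A^+)$.

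Now let $\mc A$ be exposed with $\Gamma(\mc A^+)\leq\Lambda$. The jammer listens to all subbands of $\mc A^-$. It draws an independent copy $U'$ of $U$, with message $M'$, and sends $S_i=f_i(U',Z^-_{<i})$. This uses at most one subband per link of $\mc A^+$, so the strategy is admissible by \eqref{eq:exposed}.

By induction on $i$, exchanging $U$ and $U'$ changes neither $Z_i^+$ nor $Z_i^-$. Hence $\mbb P[\hat M\neq M]=\mbb P[\hat M\neq M']$. One of these two events occurs whenever $M\neq M'$, so
\begin{equation}\label{eq:sym}
	\mbb P[\hat M\neq M]\geq\tfrac12\,\mbb P[M\neq M'].
\end{equation}
For $\lvert\mc M_n\rvert\geq2$, the right-hand side is at least $1/4$.

\section{Proof of the corollary to Theorem 1}

In statements 1 and 2 the only cut is $\{a\}$, and it has one forward link. It has no backward subband in the first case and $K'$ in the second. In a strongly connected network every cut has a backward link, so under the assumption of statement 3 no cut is exposed.

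For statement 4, note that $\Lambda_1^*$ is given by \eqref{eq:resilience} with all $K_e$ replaced by 1. A cut which is exposed in the hopping network is also exposed after this replacement. So $\Lambda^*\geq\Lambda_1^*$, and for finite $\Lambda_1^*$ equality holds exactly if some minimizing cut is still exposed with hopping. For $L=0$ the second condition in \eqref{eq:exposed} reads $\mc A^-=\emptyset$ in both networks.

\section{Proof of Theorem 2}

The inequality $C(\Lambda)\leq C_r(\Lambda)$ is immediate. For the other one we use Ahlswede's elimination technique \cite{Ahlswede}. Let $0<R<C_r(\Lambda')$ and $\varepsilon>0$, and let $\delta>0$ satisfy $(1-\delta)\Lambda'>\Lambda$. Put $n'=\lfloor(1-\delta)n\rfloor$. For large $n$ there is a common randomness assisted protocol of blocklength $n'$ with $\lceil\exp(n'R)\rceil$ messages and error at most $\varepsilon$ under jammer power $\Lambda'$.

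Since $L=0$, it suffices to consider fixed jamming sequences $s$. For a fixed protocol and message, the error probability depends on $s$ only through the distribution of the sum of $s$ and the noise. By Pinsker's inequality it is a Lipschitz function of $s$ in the Euclidean norm, with a constant depending only on the smallest noise variance. The admissible sequences lie in a ball of radius $O(\sqrt n)$ in dimension $O(n)$. So there is a set of $\exp(O(n\log n))$ admissible sequences which approximates all error probabilities to within $\varepsilon$.

Draw $n^2$ independent values of the common randomness. Fix a message and a sequence in this set. By Hoeffding's inequality, the error probability averaged over the $n^2$ protocols exceeds $2\varepsilon$ with probability at most $\exp(-2\varepsilon^2n^2)$. By the union bound, there are $n^2$ protocols whose average error probability is at most $3\varepsilon$ for every message and every admissible $s$.

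The sender now draws one of the $n^2$ indices privately and sends it to each other node in turn. Each transfer uses Theorem 1 with blocklength $\lfloor\delta n/\lvert\mc V\rvert\rfloor$ and jammer power $2\lvert\mc V\rvert\Lambda/\delta$, which covers the whole energy $n\Lambda$. By statement 3 of the corollary, all transfers succeed w.h.p. The nodes then run the selected protocol.

The jamming sequence is independent of the index, and $n\Lambda\leq n'\Lambda'$ for large $n$. So the error is at most $3\varepsilon+o(1)$, and $C(\Lambda)\geq(1-\delta)R$. Letting $\delta\rightarrow0$ and $R\rightarrow C_r(\Lambda')$ gives the inequality. The last claim follows because $C_r$ is monotone and so has at most countably many discontinuities.

\section{Proof of Theorem 3}

\textit{Upper bounds:} Let $\mc A$ be a cut with $\Gamma(\mc A^+)=\Gamma^*$, and use the notation of \eqref{eq:split}. Suppose first that the jammer is silent. Compare the distribution of $Z^+_{\leq n}$ given $(U,W)$ with that of pure noise. The chain rule for relative entropy gives
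\begin{equation}\label{eq:energy}
	I(U;Z^+_{\leq n}\vert W)\leq\frac{1}{2\sigma^2}\sum_{i=1}^n\mbb E\lVert X_i\rVert^2\leq\frac{n\Gamma^*}{2\sigma^2}.
\end{equation}
Fano's inequality now yields \eqref{eq:wide2}.

In case 1 every cut is exposed, so for $\Lambda\geq\Gamma^*$ the bound \eqref{eq:wide1} follows from Theorem 1. For $\Lambda<\Gamma^*$ we let the jammer wait before it attacks, an idea from causal channels \cite{LJD,Li}. Let $\tau$ be the first slot with
\[
	\sum_{i\leq\tau}\lVert X_i\rVert^2\geq n(\Gamma^*-\Lambda),
\]
and let $\tau=n$ if there is none. The jammer is silent up to and including slot $\tau$, which it recognizes because it hears all inputs.

Put $H=(W,\tau,Z^+_{\leq\tau})$. With respect to its prior, the distribution of $U$ given $H$ has a density proportional to
\[
	\mbf 1\{\tau(u)=\tau\}\prod_{i\leq\tau}\exp\left(-\frac{\lVert Z_i^+-f_i(u,Z^-_{<i})\rVert^2}{2\sigma^2}\right).
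\]
Here the indicator says that the inputs $f_i(u,Z^-_{<i})$, $i\leq\tau$, lead to the same stopping time. The density depends on $W$ only through outputs which the jammer has heard. So the jammer can draw $U'$ from this distribution, with message $M'$, and send $S_i=f_i(U',Z^-_{<i})$ for $i>\tau$. Because of the indicator, this takes energy at most $n\Gamma^*-n(\Gamma^*-\Lambda)=n\Lambda$.

Given $H$, the variables $U$ and $U'$ are independent and identically distributed, and they are independent of the later noise on $\mc A^+$. Exchanging them leaves the later outputs in \eqref{eq:split} unchanged. So \eqref{eq:sym} holds again.

It remains to bound $I(M;H)$. Let $\bar Z_i=Z_i^+$ for $i<\tau$, and let $\bar Z_i$ be fresh independent noise for $i\geq\tau$. Given $(U,W,\bar Z_{<i})$, the vector $\bar Z_i$ is Gaussian with mean $X_i\mbf 1\{i<\tau\}$, which these variables determine. As in \eqref{eq:energy},
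\[
	I(U;\bar Z_{\leq n}\vert W)\leq\frac{n(\Gamma^*-\Lambda)}{2\sigma^2}.
\]
Now $H$ is a function of $(W,\bar Z_{\leq n},\tau,Z_\tau^+)$. The entropy of $\tau$ is at most $\log n$. The noise $N_\tau$ is independent of $(U,W,\bar Z_{\leq n},\tau)$, and $\lVert X_\tau\rVert^2\leq n\Gamma^*$. So $Z_\tau^+$ contributes at most $\frac12K\lvert\mc E\rvert\log(1+n\Gamma^*/\sigma^2)$. Altogether, for fixed $K$,
\[
	I(M;M')\leq I(M;H)\leq\frac{n(\Gamma^*-\Lambda)}{2\sigma^2}+O(\log n).
\]
At rates above the right-hand side of \eqref{eq:wide1}, Fano's inequality keeps $\mbb P[M\neq M']$ away from 0. By \eqref{eq:sym} the error does not vanish, which proves \eqref{eq:wide1}.

\textit{Lower bounds:} We use orthogonal signaling, which is optimal in the wideband limit without a jammer \cite{Verdu}. Fix $0<\alpha\leq1/8$ and define $B>0$ by
\[
	(1-3\alpha)^2B^2=2\sigma^2\log K.
\]
On each link form $Q=\lfloor K/D\rfloor$ disjoint groups of $D=\lceil\log K\rceil$ subbands. A \textit{hop} conveys a symbol from $\{1,\ldots,Q\}$ in one slot: the tail sends amplitude $B$ on a uniformly chosen subband of the corresponding group. A subband is \textit{lit} if its output is at least $(1-2\alpha)B$. The hop is \textit{lost} if the chosen subband is not lit. Every other lit subband of the link in this slot is a \textit{false tone}. Put $\nu=n/\log K$.

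\begin{lem}\label{lem:hops}
	There are positive numbers $\varepsilon_K\rightarrow0$ with the following property. Let a protocol contain at most $n\Gamma(\mc E)/B^2$ hops, on predetermined links and in distinct predetermined slots. For fixed $K$, w.h.p.\ at most $\varepsilon_K\nu$ hops are lost and there are at most $(\Lambda/(2\sigma^2)+\varepsilon_K)\nu$ false tones.
\end{lem}

\begin{proof}
	Consider one hop, and condition on the past, the symbol and the jammer's input $\mbf S$ on the link. Let $x=\lVert\mbf S\rVert^2/(2\sigma^2\log K)$. At most $x/\alpha^2$ entries of $\mbf S$ exceed $\alpha B$ in absolute value, and at most $x$ exceed $(1-3\alpha)B$. With $N$ denoting one noise variable, the hop is lost with probability at most
	\[
		\mbb P[N\geq\alpha B]+\frac{x}{\alpha^2D},
	\]
	and the expected number of false tones is at most
	\[
		K\,\mbb P[N\geq(1-3\alpha)B]+\frac{x}{\alpha^2}\,\mbb P[N\geq\alpha B]+x.
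	\]
	The first term of the last sum is at most $(4\pi\log K)^{-1/2}$. Also $\mbb P[N\geq\alpha B]$ and $1/D$ tend to 0 as $K\rightarrow\infty$. There are at most $\nu\Gamma(\mc E)/(2\sigma^2)$ hops, and their values of $x$ sum to at most $\nu\Lambda/(2\sigma^2)$. So the sums of the conditional means satisfy bounds of the stated form. The actual counts differ from these sums by martingales with increments bounded by $K$, which are $o(n)$ w.h.p.
\end{proof}

In case 1, let $\Lambda<\Gamma^*$ and take $\alpha$ so small that $(1-3\alpha)^2\Gamma^*>\Lambda$. Link $e$ can afford $\lfloor n\Gamma_e/B^2\rfloor$ hops. By the integral max-flow min-cut theorem, these suffice for $\ell=\lfloor n\Gamma^*/B^2\rfloor-\lvert\mc E\rvert$ paths from $a$ to $b$, with repetitions allowed. For large $K$, all hops on these paths fit into $n$ slots one after another.

Each path carries one symbol of a codeword in $\{1,\ldots,Q-1\}^\ell$. The symbol $Q$ stands for an erasure. If exactly one subband is lit and it belongs to a group, the head reads the symbol of that group. Otherwise it reads an erasure. Relays pass on what they read.

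A path without a lost hop delivers either the right symbol or an erasure, and an erasure only if it had a false tone. By Lemma \ref{lem:hops}, w.h.p.\ twice the number of errors plus the number of erasures is at most
\[
	d_0=\bigl(\Lambda/(2\sigma^2)+3\varepsilon_K\bigr)\nu.
\]
A code of minimum distance greater than $d_0$ corrects them. By the Gilbert--Varshamov bound there is one with at least $2^{-\ell}(Q-1)^{\ell-d_0}$ words. Since $\log(Q-1)/\log K\rightarrow1$, the rate achieved tends to
\[
	\frac{(1-3\alpha)^2\Gamma^*-\Lambda}{2\sigma^2}
\]
as $K\rightarrow\infty$. Letting $\alpha\rightarrow0$ settles case 1.

In case 2, decompose a maximum flow for the capacities $\Gamma_e$ into at most $\lvert\mc E\rvert$ simple paths, with values $\gamma_k$ summing to $\Gamma^*$. The message consists of one string of $\lfloor(1-\alpha)n\gamma_k/B^2\rfloor$ symbols for each path. The strings are moved one at a time and link by link, in at most $\lvert\mc E\rvert\lvert\mc V\rvert$ transfers.

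In a transfer over $(v,w)$, the string is first sent by hops. Node $w$ regards a string as a candidate if, in all but at most $\varepsilon_K\nu$ places, it names a group with a lit subband. If $c_i$ subbands are lit in the $i$-th hop, the number of candidates is at most
\[
	Q^{\varepsilon_K\nu}\prod_i(1+c_i)\leq\exp\Bigl(\varepsilon_Kn+\sum_ic_i\Bigr).
\]
By Lemma \ref{lem:hops}, w.h.p.\ the string sent is a candidate and there are at most $\exp(\varepsilon_K'n)$ candidates, where
\[
	\varepsilon_K'=\varepsilon_K+\frac{(\Gamma(\mc E)+\Lambda)/(2\sigma^2)+\varepsilon_K}{\log K}\rightarrow0.
\]
Next, $v$ draws a fingerprint of the string over a prime field of size between $\exp(2\varepsilon_K'n)$ and $2\exp(2\varepsilon_K'n)$. W.h.p.\ no wrong candidate matches it.

The fingerprint takes at most $4\exp(4\varepsilon_K'n)$ values. It is sent from $v$ to $w$ by the protocol of Section III, with blocklength $\lfloor\alpha n/(\lvert\mc E\rvert\lvert\mc V\rvert)\rfloor$ and jammer power $2\lvert\mc E\rvert\lvert\mc V\rvert\Lambda/\alpha$. No cut is exposed, by statement 3 of the corollary. As noted at the end of Section III, the rate of that protocol is then a positive number independent of $K$. So for large $K$ the fingerprint fits, and w.h.p.\ $w$ recovers the string.

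All fingerprints together take at most $\alpha n$ slots, and energy at most $\alpha n\Gamma_e$ on link $e$. For large $K$ the hops fit into the remaining time and energy. The rate achieved tends to $(1-\alpha)(1-3\alpha)^2\Gamma^*/(2\sigma^2)$ as $K\rightarrow\infty$. Letting $\alpha\rightarrow0$ completes the proof.

\section{Discussion}

Formula \eqref{eq:resilience} explains the negative result of \cite{WP}. To imitate a set of nodes, the jammer has to reproduce what they send and learn what they receive. Hopping does not make the first task harder, because an imitator chooses its own frequencies. It does make the second task harder. On a one-way link the sender receives nothing, so hopping has no effect on the threshold there.

Several assumptions are needed in our proofs. As in \cite{WP}, the head of a link observes all of its subbands and only average power is constrained. The key pulses have amplitudes of order $\sqrt n$, so we make no claim under peak constraints. Unlike the codes of \cite{WP}, our protocols use private randomness. The jammer's delay of one slot is also essential to the argument, since a jammer reacting within the slot could cancel the pulses it hears. We have not treated dishonest relays, or links which interfere and could combine their signals coherently.

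Theorem 1 decides positivity for every network in our model, but we have not tried to make its protocol efficient. Theorem 3 gives the value of capacity only in two wideband regimes. Its value at finite bandwidth, and for the remaining networks and listening abilities, remains open.

\begin{thebibliography}{99}

\bibitem{SPCC} M. Strasser, C. P\"opper, S. \v{C}apkun, and M. \v{C}agalj, ``Jamming-resistant key establishment using uncoordinated frequency hopping,'' in \textit{Proc. IEEE Symp. Security and Privacy}, 2008.

\bibitem{WP} M. Wiese and P. Papadimitratos, ``Frequency hopping does not increase anti-jamming resilience of wireless channels,'' arXiv:1512.06645, 2015.

\bibitem{CN} I. Csisz\'ar and P. Narayan, ``Capacity of the Gaussian arbitrarily varying channel,'' \textit{IEEE Trans. Inf. Theory}, vol. 37, no. 1, 1991.

\bibitem{KK} O. Kosut and J. Kliewer, ``Equivalence for networks with adversarial state,'' \textit{IEEE Trans. Inf. Theory}, vol. 63, 2017, arXiv:1404.6701.

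\bibitem{DGGN} S. Dolev, S. Gilbert, R. Guerraoui, and C. Newport, ``Secure communication over radio channels,'' in \textit{Proc. ACM PODC}, 2008.

\bibitem{DW} Y. Desmedt and Y. Wang, ``Perfectly secure message transmission revisited,'' in \textit{Proc. EUROCRYPT}, 2002.

\bibitem{SR} K. Srinathan and C. Pandu Rangan, ``Possibility and complexity of probabilistic reliable communication in directed networks,'' in \textit{Proc. ACM PODC}, 2006.

\bibitem{KHEA} S. Kim, T. Ho, M. Effros, and A. S. Avestimehr, ``Network error correction with unequal link capacities,'' \textit{IEEE Trans. Inf. Theory}, vol. 57, no. 2, 2011.

\bibitem{Jaggi} S. Jaggi, M. Langberg, S. Katti, T. Ho, D. Katabi, M. M\'edard, and M. Effros, ``Resilient network coding in the presence of Byzantine adversaries,'' \textit{IEEE Trans. Inf. Theory}, vol. 54, no. 6, 2008.

\bibitem{DJLS} B. K. Dey, S. Jaggi, M. Langberg, and A. D. Sarwate, ``The benefit of a 1-bit jump-start, and the necessity of stochastic encoding, in jamming channels,'' arXiv:1602.02384, 2016.

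\bibitem{Li} T. Li, B. K. Dey, S. Jaggi, M. Langberg, and A. D. Sarwate, ``Quadratically constrained channels with causal adversaries,'' arXiv:1805.03319, 2018.

\bibitem{ZJLS} Y. Zhang, S. Jaggi, M. Langberg, and A. D. Sarwate, ``The capacity of causal adversarial channels,'' arXiv:2205.06708, 2022.

\bibitem{Icodes} M. \v{C}agalj et al., ``Integrity (I) codes: Message integrity protection and authentication over insecure channels,'' in \textit{Proc. IEEE Symp. Security and Privacy}, 2006.

\bibitem{BBC} L. C. Baird, W. L. Bahn, and M. D. Collins, ``Jam-resistant communication without shared secrets through the use of concurrent codes,'' U.S. Air Force Academy, Tech. Rep., 2007.

\bibitem{Langberg} M. Langberg, ``Private codes or succinct random codes that are (almost) perfect,'' in \textit{Proc. IEEE FOCS}, 2004.

\bibitem{WC} M. N. Wegman and J. L. Carter, ``New hash functions and their use in authentication and set equality,'' \textit{J. Comput. Syst. Sci.}, vol. 22, no. 3, 1981.

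\bibitem{TESLA} A. Perrig, R. Canetti, J. D. Tygar, and D. Song, ``Efficient authentication and signing of multicast streams over lossy channels,'' in \textit{Proc. IEEE Symp. Security and Privacy}, 2000.

\bibitem{AMD} R. Cramer, Y. Dodis, S. Fehr, C. Padr\'o, and D. Wichs, ``Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors,'' in \textit{Proc. EUROCRYPT}, 2008.

\bibitem{Ahlswede} R. Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \textit{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol. 44, 1978.

\bibitem{LJD} M. Langberg, S. Jaggi, and B. K. Dey, ``Binary causal-adversary channels,'' arXiv:0901.1853, 2009.

\bibitem{Verdu} S. Verd\'u, ``On channel capacity per unit cost,'' \textit{IEEE Trans. Inf. Theory}, vol. 36, no. 5, 1990.

\end{thebibliography}

\end{document}
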